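# Oracle Performance Guarantees for Partial Domain Adaptation via Sparse Partial Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial domain adaptation (PDA), a classifier trained on $K$ classes is deployed on a target domain that contains an unknown subset of $k$ of them. The goal is to use unlabeled target data to perform as well as an oracle that knows this subset. Existing guarantees do not determine when this is possible: they either contain a term that depends on the target labels or require an invertible confusion matrix. In this work, we answer the question for a uniformly random subset, in terms of the largest error $\eta$ that the classifier makes when deciding between two classes. The minimax excess loss over the oracle tends to zero if and only if $\eta\log(K/k)\to0$, and it tends to one if $\eta\log(K/k)\to\infty$. The positive result is attained by a linear program over sparse partial transport plans. It holds for arbitrary class-conditional distributions, unknown bounded class proportions, and a small constant amount of arbitrary additional shift, with a number of samples per class that is polylogarithmic in $K$. It covers instances on which every confusion matrix is singular and the partial Wasserstein objective has a global minimizer with loss close to one.

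## 1. Introduction

Classifiers are often trained on many classes and then used in environments where only some of these classes occur. Partial domain adaptation (PDA) asks the learner to adapt to such an environment from unlabeled data (Cao et al., 2018). The main obstacle is negative transfer: absent classes continue to attract predictions. The natural benchmark is therefore an oracle that restricts its predictions to the true label set. Hum et al. (2026) report that this restriction alone is worth 15 to 17 accuracy points on three standard benchmarks.

Naram et al. (2025) recently bounded the target loss in PDA by a weighted source loss and a partial Wasserstein distance, with weights read off the optimal transport plan. Like the classical bounds of Ben-David et al. (2010), their bounds also contain a term that depends on the target labels. They thus leave open whether these weights, or any others, remove negative transfer.

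In this work, we determine when negative transfer can be removed. Some condition is needed, since unlabeled data cannot reveal which of two identical classes is present. The most basic one is that any *two* classes can be told apart, with error at most $\eta$. This says little about the $K$-class problem: when $K\gg1/\eta$, the source classifier may be wrong almost always, and different mixtures of classes may coincide. Nevertheless, for most label sets of size $k$, the pairwise condition suffices once $\eta$ is small compared with $1/\log(K/k)$. If the target contains a fixed fraction of the classes, a small *constant* pairwise error is enough, however large $K$ is.

**Contributions.** We introduce a polynomial-time algorithm, *sparse partial optimal transport over shortlists* (SPOTS), and prove:

- a bound on the target loss by a weighted source loss, which holds for all classifiers simultaneously and contains no ideal joint error term (Theorem 3.1);
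- an oracle inequality with leading constant one and no condition number (Theorem 3.2);
- a converse showing that the order $1/\log(K/k)$ is optimal, even with unlimited data (Theorem 3.4);
- a separation from confusion-matrix methods and from the objective of Naram et al. (2025) (Proposition 5.1).

## 2. Related Work

Many PDA methods weight the source classes by their average predicted probability on the target (Cao et al., 2018; Liang et al., 2020). Naram et al. (2025) instead obtain sample weights from partial optimal transport. Ren et al. (2026) show that, under a local structure assumption, a transport-based score separates shared from private samples in expectation. Hum et al. (2026) propose a test for the presence of each class. They prove that it reproduces its population version, and they bound the excess loss in terms of the error in the estimated prior. None of these results shows that the oracle loss is attained.

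The strongest guarantees that apply to PDA come from label shift. They require an invertible confusion matrix or linearly independent class-conditional distributions, and they deteriorate with the corresponding smallest singular value (Lipton et al., 2018; Azizzadenesheli et al., 2019; Garg et al., 2020). The same holds for extensions to shifted conditionals (Tachet des Combes et al., 2020; Dussap et al., 2023). Such a condition is needed to identify *every* class prior (Garg et al., 2020, Lemma 1). We show that it is not needed to classify well on most label sets.

The closest ideas come from sparse recovery. Bunea et al. (2010) recover $k$-sparse mixtures of known densities with coherence of order $1/k$. For random supports, coherence of order $1/\log K$ suffices in linear models, under a further bound on the spectral norm of a known design (Tropp, 2008; Candès & Plan, 2009). Mazumdar (2011) obtains a similar gain in group testing. In our setting, the distributions are known only through samples, no spectral condition is available, and the support need not be identifiable. Random subsets of classes have also been used to extrapolate accuracy (Zheng et al., 2018).

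Our proofs borrow several devices. We impose sparsity through the standard $k$-median relaxation (Charikar et al., 2002); class-based sparsity penalties on transport plans appear in Courty et al. (2017). Our greedy preprocessing resembles the extraction of spread families (Alweiss et al., 2021), and the recovery step resembles decoding by linear programming (Candès & Tao, 2005). The converse combines the codes of Kautz & Singleton (1964) with a counting argument from group testing (Aldridge et al., 2019).

## 3. Theoretical Results

We describe the setting in Section 3.1, state the guarantees for SPOTS in Section 3.2, and give the converse in Section 3.3. The algorithm is specified in Section 4. Standard tools are collected in Appendix A.

### 3.1. Problem Setup

Let $\mathcal X$ be a measurable space, and let $P_1,\dots,P_K$ be the class-conditional source distributions on it. We are given a classifier, fixed independently of the data below, and use only the order in which it ranks the labels. Thus, each $x$ determines, measurably, a strict total order on $[K]=\{1,\dots,K\}$.

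We write $\{z\succ y\}$ for the set of inputs at which $z$ is ranked above $y$, and $\mathrm{rk}_y(x)$ for the position of $y$, with $1$ being the top. For $T\subseteq[K]$, the classifier $h_T$ outputs the highest-ranked label in $T$, or an arbitrary label if $T$ is empty.

For a probability vector $q$, let $P_q(dx,y)=q_yP_y(dx)$. Fix $2\le k\le K/2$ and $B\ge1$, and set
$$\beta=k/K,\qquad \Lambda=\log(1/\beta).$$
We make three assumptions.

**(A1)** The *pairwise error* is at most $\eta$, that is, $P_y(z\succ y)\le\eta$ for all $y\ne z$.

**(A2)** The target label set $S$ is uniform among the $k$-subsets of $[K]$.

**(A3)** The target distribution $Q$ on $\mathcal X\times[K]$ satisfies $\mathrm{TV}(Q,P_q)\le\delta/2$ for some probability vector $q$ supported on $S$ with $\max_yq_y\le B/k$. Both $Q$ and $q$ may be arbitrary functions of $S$.

The target loss is $L_Q(h)=Q(h(X)\neq Y)$, and the oracle is $h_S$. The learner knows $k$, $B$, and $\delta$. It receives $2n$ samples from each $P_y$ and $m$ samples from the input marginal $Q_X$, all independent given $S$. Expectations are over $S$ and the samples. Throughout, $C$ denotes a universal constant whose value may change.

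If the labels are sorted by their source densities, we speak of a *likelihood ranking*. For such a ranking, $P_y(z\succ y)\le1-\mathrm{TV}(P_y,P_z)$. Hence, (A1) holds whenever no two classes overlap by more than $\eta$.

Assumption (A3) allows outliers and conditional shift. After smoothing, it also allows small displacements in a feature space. Indeed, suppose that mass $\alpha$ can be transported from $P_q$ to $Q$, preserving labels, at total cost $W$ for the cost $\|f(x)-f(\tilde x)\|$. Replace each input by $f(x)$ plus $N(0,\varsigma^2I)$ noise. Two such Gaussians whose means are at distance $t$ differ by at most $t/(\sqrt{2\pi}\varsigma)$ in total variation. The smoothed distributions are thus within $1-\alpha+W/(\sqrt{2\pi}\varsigma)$ of each other, and our results apply to them if they satisfy (A1).

### 3.2. Bounds on the Target Loss

Fix $\delta\in(0,1/10]$ and an integer shortlist length $R$ such that $\ell:=\beta R\ge2\log(B/\delta)$. The smallest admissible $R$ gives $\ell=O(\log(B/\delta))$. Throughout this subsection, we assume (A1)–(A3) with
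$$\eta=\frac{10^{-6}\,\delta^4}{B\log(K/k)},\qquad n\ge \frac{C\log K}{\eta^{3}},\qquad m\ge \frac{Ck\log(K/\delta)}{\eta}.\tag{1}$$
For fixed $B$ and $\delta$, this amounts to $O(\log^4K)$ source samples per class and $O(\log^2K)$ target samples per present class.

SPOTS returns regions $A_y\subseteq\mathcal X$, weights $\hat p_y\ge0$, and a label set $\hat S$. Define the weighted source loss
$$\hat L(h)=1-\sum_{y}\hat p_y\,P_y\big(h(X)=y\mid X\in A_y\big),$$
where conditioning on a null set gives zero. This quantity involves no target labels. Also define
$$\mathrm{tail}(h)=P_q\big(h(X)=Y,\ \mathrm{rk}_Y(X)>R\big),$$
the accuracy that $h$ earns outside the shortlist.

**Theorem 3.1 (Weighted source loss bound).** *There is a random variable $\xi\geq 0$ with $\mathbb E\xi\le CB\ell\delta$ such that, simultaneously for all measurable $h:\mathcal X\to[K]$,*
$$\hat L(h)-\mathrm{tail}(h)-\xi\ \le\ L_Q(h)\ \le\ \hat L(h)+\xi .\tag{2}$$
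*Moreover, $\mathbb E\,\mathrm{tail}(h_S)\le\delta$. For a likelihood ranking, $\mathrm{tail}(h)\le B/\ell$ for every $h$.*

The proof is given in Appendix B. The upper bound in (2) holds for every classifier, and the lower bound shows that it is tight at the oracle. The next result shows that no retraining is needed, since it suffices to restrict the given classifier to $\hat S$.

**Theorem 3.2 (Oracle inequality).** *SPOTS runs in time polynomial in $K$, $n$, and $m$, and*
$$\mathbb E\big[L_Q(h_{\hat S})-L_Q(h_S)\big]\le\mathbb E\,Q\big(h_S(X)=Y,\ h_{\hat S}(X)\ne Y\big)\le CB\ell\sqrt\delta .$$

The proof is given in Appendix C. By Markov's inequality, for most label sets the learner is right almost whenever the oracle is. We do not assume that the oracle has a small loss.

For likelihood rankings, we can also compete with a classifier that knows the entire target distribution.

**Corollary 3.3.** *Consider a likelihood ranking, let $B\le\delta^{-1/2}$, and take $R=\lceil3\delta^{-1/2}/\beta\rceil$. Then*
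$$\mathbb E\sup_h|\hat L(h)-L_Q(h)|\le CB\sqrt\delta.$$
*In particular, the expected target loss of a minimizer of $\hat L$ exceeds the expected target Bayes loss by at most $CB\sqrt\delta$.*

This follows from Theorem 3.1, because $2\log(B/\delta)\le3\log(1/\delta)\le3\delta^{-1/2}\le\ell\le4\delta^{-1/2}$.

### 3.3. Converse Bounds

We state the converse in the setting that is most favorable to the learner. Let $Q=P_q$ with $q$ uniform on $S$, and give the learner $P_1,\dots,P_K$ and $Q_X$ exactly. For $\eta\in(0,1]$ and rational $\beta\in(0,1/2]$, define
$$\mathrm{Reg}(\eta,\beta)=\sup\ \inf_{\hat h}\ \mathbb E\big[L_Q(\hat h)-L_Q(h_S)\big].$$
The supremum is over all $k\ge2$ and $K$ with $k/K=\beta$, and over all sources and rankings that satisfy (A1). The infimum is over all learners, possibly randomized.

**Theorem 3.4 (Threshold).** *Let $\kappa=\eta\log(1/\beta)$. Then*
$$\frac{\min\{1,\kappa\}}{320}\le\mathrm{Reg}(\eta,\beta)\le C\kappa^{1/9}.$$
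*If $\kappa\ge4$, then also $\mathrm{Reg}(\eta,\beta)\ge1-C\log(\kappa)/\kappa$. Both lower bounds hold already for likelihood rankings.*

The proof is given in Appendix D. Thus, $\mathrm{Reg}\to0$ if and only if $\kappa\to0$. When $\kappa\to\infty$, there are sources on which the oracle is almost always right and every learner is almost always wrong.

Assumption (A2) cannot be dropped. Let $2k$ of the classes be uniform on the rows and on the columns of a $k\times k$ grid, and let the other classes be point masses elsewhere. A likelihood ranking has pairwise error at most $1/k$. The set of rows and the set of columns induce the same $Q_X$, and the oracle has zero loss on both. Any learner has expected loss at least $1/2$ on one of them.

## 4. An Algorithm for PDA: SPOTS

A present class $y$ leaves excess target mass in the region where $y$ is highly ranked. Other classes also put mass there, which we call *interference*. SPOTS splits the interference into two parts. The concentrated part lies in regions that are nearly private to one class, where labels can be recovered directly. The diffuse part is spread over so many classes that it cannot imitate a random label set.

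Let $\hat P_y$ and $\check P_y$ be the empirical distributions of the first and last $n$ samples of class $y$. Let $\hat\mu=\beta\sum_u\hat P_u$, and set
$$\tau=\frac{\delta^2}{100\Lambda},\qquad\sigma=\frac{\delta\tau}{100B},\qquad\text{so that}\quad\eta=\frac{\delta\sigma}{100}.$$

**Step 1: shortlist regions.** Let $A_y^0=\{x:\mathrm{rk}_y(x)\le R\}$ and $\lambda_y=\hat\mu(A^0_y)$. If $\lambda_y>1/\delta$, set $A_y=\emptyset$. Otherwise, start from $A_y=A_y^0$. While some $z$ satisfies $\hat\mu(A_y\cap\{z\succ y\})>\sigma$, remove $\{z\succ y\}$ from $A_y$. There are at most $\lambda_y/\sigma$ removals.

**Step 2: private regions.** For each $z$, start from $G_z=\emptyset$. While some $y$ satisfies $\hat P_z\big((A_y\cap\{z\succ y\})\setminus G_z\big)>\tau$, add $A_y\cap\{z\succ y\}$ to $G_z$. There are at most $1/\tau$ additions. Then define
$$\mathcal N_z=\{u\ne z:\hat P_u(G_z)>3\eta\},\qquad M_{zy}=\min\{\check P_z(A_y\setminus G_z),\,7\tau\}\quad(z\neq y),$$
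and $M_{yy}=0$. The matrix $M$ describes the diffuse interference.

**Step 3: transport.** Let $X_1,\dots,X_m$ be the target inputs. The variables are a plan $\pi\in[0,1]^{m\times K}$ from inputs to classes, a vector $\theta\in[0,1]^K$, and a vector $w$ in
$$\mathcal W=\Big\{w\in[0,2B]^K:\sum_zw_z\le2k\Big\}.$$
Write $\pi_z(A)=\frac km\sum_j\pi_{jz}\mathbf 1_A(X_j)$, and define
$$o_j=1-\sum_z\pi_{jz},\qquad s_y=\pi_y(A_y),\qquad I_y=\sum_{z\ne y}\pi_z(A_y\setminus G_z),$$
$$t_y=(M^{\mathsf T}w)_y+\delta-I_y,\qquad\Gamma_z=6B\eta\sum_{u\in\mathcal N_z}\theta_u+\sum_{u\notin\mathcal N_z\cup\{z\}}\pi_u(G_z).$$
Minimize $\sum_ys_y$ subject to:

- **(C1)** $o_j\ge0$ for all $j$, and $\sum_jo_j\le\delta m$;
- **(C2)** $\pi_{jz}\le\theta_z$ for all $j,z$, and $\sum_z\theta_z\le k$;
- **(C3)** $\pi_z(u\succ z)\le3B\eta\,\theta_z$ for all $u\ne z$;
- **(C4)** $\sum_z(\Gamma_z-\delta)_+\le\delta k$;
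- **(C5)** $t_y\ge0$ for all $y$, and $\sum_yt_y\le7\delta\ell K$.

Constraint (C1) makes the transport partial, and (C2) makes it sparse. Constraint (C3) enforces the pairwise error, (C4) keeps the private regions private, and (C5) matches the diffuse interference to the source. With auxiliary variables for the positive parts, this is a linear program of polynomial size.

**Step 4: output.** Let $\hat s$ be the value of $s$ at an optimum, or $\hat s=0$ if the program is infeasible. Return
$$\hat p=\hat s/k,\qquad\hat S=\{y:\hat s_y>\sqrt\delta\,(1+\lambda_y)\}.$$

Because the program *minimizes* the mass that classes receive in their own regions, a class gets weight only if the target cannot be explained without it.

## 5. Comparison with Existing Weighting Schemes

The WARMPOT objective of Naram et al. (2025) has parameters $\alpha,\beta'\in(0,1]$. For $h=g\circ f$ and the 0–1 loss, its population version is defined as follows. Let $P^f$ be the law of $(f(X),Y)$ under the source with equal class proportions, and let $Q^h$ be the law of $(f(X),h(X))$ under the target. Transport mass $\alpha$ optimally between $P^f/\beta'$ and $Q^h$, with a cost that is a positive combination of the feature distance and the label loss. The objective is the transport cost plus the source loss, weighted by the source marginal of the plan.

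**Proposition 5.1.** *For every sufficiently small rational $\beta$, there is a source with a likelihood ranking such that the following hold in the setting of Section 3.3.*

1. *The oracle has expected loss at most $1/\Lambda$. SPOTS, with suitable $\delta$ and sample sizes as in (1), has expected loss at most $C\Lambda^{-1/9}$.*
2. *The distributions $P_y$ are linearly dependent, so every $K\times K$ confusion matrix is singular.*
3. *The unadapted classifier $h_{[K]}$ has expected loss at least $1-2\beta\Lambda$. Yet it has WARMPOT objective zero whenever $\beta'\le\beta$ and $\alpha\le1-L_Q(h_S)$.*

The proof is given in Appendix E. There is no conflict with the bounds of Naram et al. (2025), since here the loss is carried by their label-dependent term. The objective fails because it can match each target point to a source point of an absent class. Constraint (C2) limits the number of classes that such a matching may use.

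## 6. Conclusion

We have shown that, for a random target label set, unlabeled data are as useful as knowledge of that set when the pairwise error is small compared with $1/\log(K/k)$, and that this order is optimal. Partial transport attains the guarantee once the plan is made sparse over classes.

The results have limitations. The exponents in Theorem 3.4 do not match, and the constants in (1) are too conservative to guide practice. We have not evaluated SPOTS experimentally. Furthermore, the ranking is fixed in advance, and the conditional shift must be small. It remains open whether a feature map can be learned on the target under a similarly weak condition.

## A. Preliminaries

Let $U_1,\dots,U_k$ be independent and uniform on $[K]$.

**Lemma A.1 (Hoeffding, 1963).** *For every convex $\Phi:\mathbb R^K\to\mathbb R$, we have $\mathbb E\Phi(\mathbf 1_S)\le\mathbb E\Phi(\sum_i\mathbf 1_{\{U_i\}})$.*

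*Proof.* Complete $\{U_1,\dots,U_k\}$ to a $k$-set $S$ with uniformly chosen labels. By symmetry, $S$ is uniform and $\mathbb E[\sum_i\mathbf 1_{\{U_i\}}\mid S]=\mathbf 1_S$. Now apply Jensen's inequality. ∎

Bernstein's inequality concerns a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $v$. It states that the sum exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2v+2bs/3))$.

**Lemma A.2.** *Let $T$ be a sum of independent variables in $[0,b]$, or a sum of fixed numbers in $[0,b]$ over a uniformly random subset of fixed size. For $\gamma\in(0,1]$ and $t\ge0$,*
$$\mathbb P\big(|T-\mathbb ET|>\gamma\mathbb ET+t\big)\le2e^{-\gamma t/(3b)},\tag{3}$$
$$\mathbb E(T-2\mathbb ET-t)_+\le6b\,e^{-t/(3b)}.\tag{4}$$

*Proof.* Apply Bernstein's inequality with $s=\gamma\mathbb ET+t$ and $v=b\,\mathbb ET\le bs/\gamma$. That inequality is proved through exponential moments, so Lemma A.1 extends it to the second case. Integrating (3) with $\gamma=1$ gives (4). ∎

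Let $\mathcal G$ be a bounded family of functions on $[K]$, and let $\epsilon_i$ be independent random signs. Symmetrization and contraction (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9) give
$$\mathbb E\sup_{g\in\mathcal G}\sum_i\big(g(U_i)_+-\mathbb E[g(U_i)_+]\big)\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_i\epsilon_ig(U_i).\tag{5}$$

Since $q_u\le(B/k)\mathbf 1_S(u)$ and $\mathbb P(u\in S)=k/K$, every function $F\ge0$ satisfies
$$\mathbb E\sum_uq_uF(u,S)\le\frac BK\sum_u\mathbb E[F(u,S)\mid u\in S].\tag{6}$$

Finally, each input lies in at most $R$ of the sets $A_y^0$. Hence,
$$\sum_y\lambda_y\le kR=\ell K,\qquad\sum_yM_{zy}\le R.\tag{7}$$

## B. Proof of Theorem 3.1

Let $p_y=q_yP_y(A_y)$. The main task is to prove that
$$\mathbb E\|\hat p-p\|_1\le C\ell\delta.\tag{8}$$
We first show that the true labeling is feasible. We then show that no feasible plan can give the present classes much less weight than the true labeling does.

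### B.1. The true labeling is feasible

By (A3), we can couple each labeled target sample $(X_j,Y_j)$ with $(X_j^0,Y_j^0)\sim P_q$, independently over $j$, so that they differ with probability at most $\delta/2$. Call $j$ *clean* if they agree. Define
$$\pi^*_{jz}=\mathbf 1\{j\text{ is clean},\,Y_j=z\},\qquad\theta^*=\mathbf 1_S,\qquad w^*=(1+\delta)kq\in\mathcal W.$$
A star on any quantity from Step 3 denotes its value at this point. Let $\mu=\beta\sum_uP_u$.

**Lemma B.1.** *There is an event $\mathcal E$ of probability at least $1-4\delta$ on which $(\pi^*,\theta^*,w^*)$ is feasible and, for all $y$,*
$$\mu(A_y^0)\le2\lambda_y+\eta,\tag{9}$$
$$0\le t_y^*\le3\delta+\frac km\sum_j(3\delta+o_j^*)\mathbf 1_{A_y}(X_j^0).\tag{10}$$

*Proof.* We treat the four sources of randomness in turn.

*First half of the source sample.* Call a set a *cell* if it is empty, or if it is obtained from some $A_y^0\cap\{z\succ y\}$ by removing at most $1/(\delta\sigma)$ sets of the form $\{u\succ y\}$. Let $\mathcal A$ consist of the sets $A_y^0$, the unions of at most $1/\tau$ cells, and the differences between a cell and such a union. This family does not depend on the data, and
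$$\log|\mathcal A|\le \frac{C\log K}{\delta\sigma\tau}\le \frac{C\log K}{\eta^{2}}.$$
Apply (3) with $\gamma=1/2$, $t=\eta/2$, and $b=1/n$. By (1) and a union bound, with probability at least $1-\delta$,
$$\nu(A)\le2\hat\nu(A)+\eta\quad\text{and}\quad\hat\nu(A)\le2\nu(A)+\eta$$
for all $A\in\mathcal A$ and $\nu\in\{P_1,\dots,P_K,\mu\}$. Fix a first half with this property. Then (9) holds, and
$$\mu(G_z)\le2\sigma/\tau+\eta\le\frac{3\delta}{100B},\tag{11}$$
$$P_z(A_y\setminus G_z)\le P_z(y\succ z)+2\tau+\eta\le3\tau\qquad(y\ne z).\tag{12}$$
Here, (11) holds because $G_z$ is a union of at most $1/\tau$ cells of $\hat\mu$-measure at most $\sigma$. In (12), we used the stopping rule of Step 2 and (A1). Furthermore, for $u\ne z$,
$$P_u(G_z)\ge\eta\ \text{ if }u\in\mathcal N_z,\qquad P_u(G_z)\le7\eta\ \text{ if }u\notin\mathcal N_z.\tag{13}$$

*The label set.* For each $z$, define
$$T_z=6B\eta\,|S\cap\mathcal N_z|+2B\sum_{u\in S\setminus(\mathcal N_z\cup\{z\})}P_u(G_z).$$
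By (13), each $u\in S$ contributes at most $\min\{14B\eta,\,6BP_u(G_z)\}$ to $T_z$. Since $S$ is independent of the source sample, (11) gives $\mathbb ET_z\le6B\mu(G_z)\le\delta/4$. By (4) and (1),
$$\mathbb E(T_z-3\delta/4)_+\le84B\eta\,e^{-\delta/(168B\eta)}\le\delta^2\beta .$$
By Markov's inequality, with probability at least $1-\delta$,
$$\sum_z(T_z-3\delta/4)_+\le\delta k.\tag{14}$$
Fix such an $S$, and let $J_y=\sum_{z\ne y}kq_zP_z(A_y\setminus G_z)$.

*Second half of the source sample.* By (3), (12), and (1), two properties hold together with probability at least $1-\delta$. First, $\check P_z(A_y\setminus G_z)\le7\tau$ for all $z\neq y$, so the truncation in $M$ is inactive. Second, for all $y$,
$$|k(M^{\mathsf T}q)_y-J_y|\le\tfrac\delta{10}(J_y+1).\tag{15}$$
For (15), we applied (3) to the untruncated sum, with $b=B/n$ and $\gamma=t=\delta/10$.

*The target sample.* Let $\rho_z(A)=\frac km|\{j:Y_j^0=z,\ X_j^0\in A\}|$, which has mean $kq_zP_z(A)$. Let $I_y^0=\sum_{z\ne y}\rho_z(A_y\setminus G_z)$. We apply (3) with $b=k/m$ to $O(K^2)$ sums. By (1), with probability at least $1-\delta$, at most $\delta m$ indices are not clean and, for all $u\neq z$ and all $y$,
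$$\rho_z(u\succ z)\le3B\eta,\tag{16}$$
$$\sum_{u\notin\mathcal N_z\cup\{z\}}\rho_u(G_z)\le2B\sum_{u\in S\setminus(\mathcal N_z\cup\{z\})}P_u(G_z)+\frac\delta4,\tag{17}$$
$$|I_y^0-J_y|\le\tfrac\delta{10}(J_y+1).\tag{18}$$

Let $\mathcal E$ be the intersection of the four events. On $\mathcal E$, constraints (C1) and (C2) are immediate. Since $\pi_z^*\le\rho_z$, and $\rho_z=0$ for $z\notin S$, (16) gives (C3). By (17), $\Gamma_z^*\le T_z+\delta/4$, so (14) gives (C4).

By (15) and (18), each of $I_y^0$ and $k(M^{\mathsf T}q)_y$ is at most $\delta$ plus $1+\delta$ times the other. Hence,
$$0\le(M^{\mathsf T}w^*)_y+\delta-I_y^0\le3\delta(1+I_y^0).$$
We also have
$$I_y^0\le\frac km\sum_j\mathbf 1_{A_y}(X_j^0),\qquad0\le I_y^0-I_y^*\le\frac km\sum_jo_j^*\mathbf 1_{A_y}(X_j^0).$$
Together, these inequalities give (10). Summing (10) over $y$ yields $\sum_yt_y^*\le3\delta K+4\delta kR\le7\delta\ell K$, which proves (C5). ∎

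### B.2. Feasible plans agree on the private regions

**Lemma B.2.** *On $\mathcal E$, let $(\pi,\theta,w)$ be feasible, and define*
$$e_j=o_j+o_j^*+\sum_z|\pi_{jz}-\pi^*_{jz}|\,\mathbf 1_{G_z}(X_j).$$
*Then $e_j\le2$ for all $j$, and $\frac km\sum_je_j\le8\delta k$.*

*Proof.* The first claim follows from $o_j+\sum_z\pi_{jz}=o_j^*+\sum_z\pi^*_{jz}=1$. For the second, note that
$$(\pi_{jz}-\pi^*_{jz})_+\le\pi_{jz}(1-\pi^*_{jz})=\pi_{jz}o_j^*+\sum_{u\ne z}\pi_{jz}\pi^*_{ju}.\tag{19}$$
For $u\ne z$, let $H_{zu}=\frac km\sum_j\pi_{jz}\pi^*_{ju}\mathbf 1_{G_z}(X_j)$. By (C2),
$$H_{zu}\le\theta_z\pi_u^*(G_z).$$
At every input, either $u\succ z$ or $z\succ u$. Hence, by (C2) and (C3), we also have
$$H_{zu}\le\theta_u^*\,\pi_z(u\succ z)+\theta_z\,\pi_u^*(z\succ u)\le6B\eta\,\theta_z\theta_u^*.$$
We use the second bound for $u\in\mathcal N_z$ and the first otherwise, and obtain $\sum_{u\ne z}H_{zu}\le\theta_z\Gamma_z^*$. By (C2) and (C4), $\sum_z\theta_z\Gamma_z^*\le2\delta k$. Thus, (19) and (C1) give
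$$\frac km\sum_{j,z}(\pi_{jz}-\pi^*_{jz})_+\mathbf 1_{G_z}(X_j)\le3\delta k.$$
This argument used only the feasibility of the two points, so it also applies with their roles exchanged. The terms $o_j+o_j^*$ contribute at most $2\delta k$. ∎

### B.3. Diffuse interference cannot single out the label set

**Lemma B.3.** *The variable*
$$Z=\sup_{v\in\mathcal W-\mathcal W}\ \sum_y(\mathbf 1_S(y)-\beta)\big((M^{\mathsf T}v)_y\big)_+$$
*is nonnegative and satisfies $\mathbb EZ\le12\delta\ell k$.*

*Proof.* Taking $v=0$ shows that $Z\ge0$. Condition on the source sample, which fixes $M$ and leaves $S$ uniform. As a supremum of affine functions, $Z$ is convex in $\mathbf 1_S$. Let $\zeta_z=\sum_i\epsilon_iM_{zU_i}$. Then
$$\mathbb EZ\le2\,\mathbb E\sup_v\sum_zv_z\zeta_z\le8k\delta\ell+4B\sum_z\mathbb E(|\zeta_z|-\delta\ell)_+.\tag{20}$$
Here, the first step follows from Lemma A.1 and (5). The second uses $\|v\|_1\le4k$ and $\|v\|_\infty\le2B$.

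The summands of $\zeta_z$ are bounded by $7\tau$. By (7), their total variance is $\beta\sum_yM_{zy}^2\le7\tau\ell$. For $s\ge\delta\ell$, Bernstein's inequality therefore gives $\mathbb P(|\zeta_z|>s)\le2e^{-\delta s/(19\tau)}$. Integrating, we find
$$\mathbb E(|\zeta_z|-\delta\ell)_+\le\frac{38\tau}\delta e^{-\delta^2\ell/(19\tau)}\le\delta e^{-5\ell\Lambda}\le\delta e^{-\ell-\Lambda}\le\frac{\delta\beta}B,$$
where we used $\Lambda\ge\log2$ and $\ell\ge\max\{1,\log B\}$. Substituting this into (20) proves the claim. ∎

### B.4. Recovery of the weights

We work on $\mathcal E$. Let $(\pi,\theta,w)$ be the optimum chosen by SPOTS, so that $s=\hat s$. Define
$$D_{jy}=1-o_j-\sum_{z\ne y}\pi_{jz}\mathbf 1_{G_z}(X_j)=\pi_{jy}+\sum_{z\ne y}\pi_{jz}\mathbf 1\{X_j\notin G_z\},$$
and define $D^*_{jy}$ in the same way from $\pi^*$. Then $D_{jy}\ge0$ and $|D_{jy}-D^*_{jy}|\le e_j$. Moreover, $D^*_{jy}=0$ unless $j$ is clean. With $d=M^{\mathsf T}(w-w^*)$, we have
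$$s_y+I_y=\frac km\sum_jD_{jy}\mathbf 1_{A_y}(X_j),\qquad I_y-I_y^*=d_y-t_y+t_y^*.$$
The first identity also holds with stars. Therefore,
$$s_y-s_y^*+d_y-t_y+t_y^*=\frac km\sum_j(D_{jy}-D_{jy}^*)\mathbf 1_{A_y}(X_j).\tag{21}$$

*Absent classes.* For $y\notin S$, we have $s_y^*=0$ and $s_y,t_y^*\ge0$. Thus, (21) gives
$$(d_y)_+\le t_y+\frac km\sum_je_j\mathbf 1_{A_y}(X_j).$$
Summing, and using (C5) and Lemma B.2, we obtain
$$\beta\sum_{y\notin S}(d_y)_+\le\beta(7\delta\ell K+8\delta kR)=15\delta\ell k.$$
By the definition of $Z$, and since $1-\beta\ge1/2$, this bound carries over to the present classes:
$$\sum_{y\in S}(d_y)_+\le30\delta\ell k+2Z.\tag{22}$$

*Present classes.* Indices that are not clean contribute nonnegative terms to the right-hand side of (21). Hence,
$$\begin{aligned}s_y^*-s_y&\le d_y+t_y^*+\frac km\sum_{j\text{ clean}}e_j\mathbf 1_{A_y}(X_j^0)\\&\le(d_y)_++3\delta+\frac km\sum_j(3\delta+e_j)\mathbf 1_{A_y}(X_j^0).\end{aligned}$$
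In the second step, we used (10), together with $o_j^*=0$ for clean $j$ and $o_j^*\le e_j$ otherwise.

Let $V(x)=|\{y\in S:\mathrm{rk}_y(x)\le R\}|$. We sum over $y\in S$ and use $V\le6\ell+(V-6\ell)_+$. By (22) and Lemma B.2,
$$\sum_{y\in S}(s_y^*-s_y)_+\le99\,\delta\ell k+2Z+\frac{3k}m\sum_j\big(V(X_j^0)-6\ell\big)_+.\tag{23}$$

To bound the last term, fix $x$ and condition on $u\in S$. Then $S\setminus\{u\}$ is a uniform $(k-1)$-subset of the other labels. The number of its elements among the top $R$ labels at $x$ has mean at most $\ell$, and $V(x)$ exceeds this number by at most $1\le\ell$. By (4) with $t=3\ell$, the conditional mean of $(V(x)-6\ell)_+$ is at most $6e^{-\ell}$. By (6),
$$\mathbb E\big(V(X_j^0)-6\ell\big)_+\le6Be^{-\ell}\le6\delta.$$
With Lemma B.3, this shows that the right-hand side of (23) has mean at most $C\delta\ell k$.

Since the starred point is feasible, optimality gives $\sum_ys_y\le\sum_ys_y^*$. As $s^*$ is supported on $S$, it follows that
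$$\|\hat s-s^*\|_1\le2\sum_{y\in S}(s_y^*-s_y)_+.$$

It remains to compare $s^*/k$ with $p$. On $\mathcal E$, we have $\sum_y|s_y^*-\rho_y(A_y)|\le\delta k$. Given $S$ and the source sample,
$$\mathbb E\sum_y|\rho_y(A_y)/k-p_y|\le\sum_{y\in S}\sqrt{p_y/m}\le\sqrt{k/m}\le\delta.$$
Outside $\mathcal E$, we use $\|\hat p-p\|_1\le2$. Combining these bounds proves (8).

### B.5. From weights to losses

Let $\omega=P_q(X\in A_Y^0\setminus A_Y)$ and $\xi=\|\hat p-p\|_1+\omega+\delta$. For every $h$,
$$\sum_yp_y\,P_y(h(X)=y\mid X\in A_y)=P_q(h(X)=Y,\ X\in A_Y).$$
The left-hand side is within $\|\hat p-p\|_1$ of $1-\hat L(h)$. The right-hand side lies between $P_q(h(X)=Y)-\omega-\mathrm{tail}(h)$ and $P_q(h(X)=Y)$. Together with (A3), this proves (2).

Next, we claim that $P_y(A_y^0\setminus A_y)\le\delta\lambda_y$ for every $y$. This is trivial if $\lambda_y>1/\delta$. Otherwise, Step 1 makes at most $\lambda_y/\sigma$ removals, each of $P_y$-measure at most $\eta\le\delta\sigma$. By (6) and (7), $\mathbb E\omega\le B\delta\ell$. With (8), this gives $\mathbb E\xi\le CB\ell\delta$.

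If $h_S(x)=u$ and $\mathrm{rk}_u(x)>R$, then $S$ avoids the top $R$ labels at $x$. Given $u\in S$, this has probability at most
$$\Big(1-\frac{k-1}{K-1}\Big)^R\le e^{-\ell/2}\le\frac\delta B.$$
By (6), $\mathbb E\,\mathrm{tail}(h_S)\le\delta$.

Finally, consider a likelihood ranking with densities $\varphi_y$. If $\mathrm{rk}_y(x)>R$, then $\varphi_y(x)\le\frac1R\sum_u\varphi_u(x)$. Hence,
$$\mathrm{tail}(h)\le\frac B{kR}\int\sum_u\varphi_u=\frac B\ell.\qquad∎$$

## C. Proof of Theorem 3.2

Each greedy loop in Steps 1 and 2 uses each label at most once, and Step 3 is a linear program of polynomial size. This gives the running time. The first inequality of the theorem is immediate.

For the second, by (A3), it suffices to bound the $P_q$-probability that $h_S(X)=Y$ and $h_{\hat S}(X)\ne Y$. The complement of $\mathcal E$ contributes at most $4\delta$ in expectation. On $\mathcal E$, we distinguish three cases.

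*Case 1: $X\notin A_Y$.* This has probability at most $\omega+\mathrm{tail}(h_S)$, whose mean is at most $2B\ell\delta$.

*Case 2: $X\in A_Y$ and $Y\notin\hat S$.* This has probability at most
$$\sum_{y\in S\setminus\hat S}p_y\le\|\hat p-p\|_1+\frac{\sqrt\delta}k\sum_{y\in S}(1+\lambda_y).$$
By (7) and (8), the mean of the right-hand side is at most $C\ell\sqrt\delta$.

*Case 3: $X\in A_Y$ and $Y\in\hat S$.* Then some $z\in\hat S\setminus S$ is ranked above $Y$, and hence $X\in A_z^0$. This has probability at most $\frac Bk\sum_{z\in\hat S\setminus S}W_z$, where
$$W_z=\sum_{u\in S}P_u\big(A_z^0\cap\{z\succ u\}\big).$$
By (A1), the summands of $W_z$ are at most $\eta$. Also, $\mathbb EW_z\le\mu(A_z^0)$. Let $W'=\sum_z(W_z-2\mu(A_z^0)-1)_+$. By (4),
$$\mathbb EW'\le6\eta Ke^{-1/(3\eta)}\le\delta k.$$
Moreover,
$$\sum_{z\in\hat S\setminus S}W_z\le W'+4\sum_{z\in\hat S\setminus S}(1+\lambda_z)\le W'+\frac{4k}{\sqrt\delta}\|\hat p-p\|_1.$$
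Here, the first step follows from (9). The second uses the definition of $\hat S$ and the fact that $p_z=0$ for $z\notin S$. By (8), this case contributes at most $CB\ell\sqrt\delta$ in expectation.

Adding the three cases completes the proof. ∎

## D. Proof of Theorem 3.4

**Upper bound.** A learner that knows the distributions can simulate samples from them. If $\delta=(10^6\kappa)^{1/4}$ is at most $1/10$, apply Theorem 3.2 with $B=1$ and the smallest admissible $R$. This gives $\mathrm{Reg}\le C\sqrt\delta\log(1/\delta)\le C\kappa^{1/9}$. Otherwise, the bound is trivial.

**The construction.** We fix $\eta$ and $\beta$, and let $K\to\infty$ through even values with $k=\beta K$ an integer.

For a prime $N\ge\sqrt K$ and an integer $r\le N$, the *line family* with parameters $(N,r)$ is defined as follows. Choose $K$ distinct affine functions on $\mathbb F_N$, using at most $\lceil K/N\rceil$ slopes. Let $F_y$ be uniform on the graph of the $y$th function over $\{0,\dots,r-1\}$. Two graphs share at most one point, and each of the $Nr$ points lies on at most $\lceil K/N\rceil$ graphs. Every classifier $h$ satisfies
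$$\sum_yF_y(h=y)\le N.\tag{24}$$

Let $(F'_y)$ be a line family with $N'\in[\sqrt K,2\sqrt K]$ and $r'=\lceil2/\eta\rceil$. Such a prime exists by Bertrand's postulate. This family serves as uninformative padding. Indeed, $\sum_{y\in S}F'_y$ takes at most $(k+1)^{N'r'}=e^{o(k)}$ values. By (24), every classifier has target accuracy at most $N'/k=o(1)$ on it.

For $\varepsilon\in(\beta,1/4]$ and a fixed $r$, let $(F_y)$ be a line family with $N\in[k/\varepsilon,2k/\varepsilon]$, on a disjoint set of points. For $a\in(0,1]$, let
$$P_y=aF_y+(1-a)F'_y,$$
with any likelihood ranking. The pairwise error is at most $a/r+(1-a)\eta/2$.

**The oracle.** Given $y\in S$, a fixed point in the support of $F_y$ lies on another graph from $S$ with probability at most $(\lceil K/N\rceil-1)\beta\le\varepsilon$. Hence, the expected accuracy of the oracle is at least $a(1-\varepsilon)$.

**The learner.** By conditioning on its randomness, we may take the learner to be a deterministic function of $Q_X$. Above each of the $r$ abscissas, the $k$ graphs from $S$ are distributed among $N$ points. Therefore, $\sum_{y\in S}F_y$ takes at most $\binom{k+N}k^r\le(9/\varepsilon)^{kr}$ values. For large $K$, the output of the learner thus lies in a fixed set $\mathcal H$ with
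$$\log|\mathcal H|\le kr\log(9/\varepsilon)+k.$$

Let $T_h=\sum_{y\in S}F_y(h=y)$ and $\gamma=\log(\varepsilon/\beta)$. By Lemma A.1, (24), and the inequality $e^{\gamma t}\le1+(e^\gamma-1)t$ on $[0,1]$,
$$\mathbb Ee^{\gamma T_h}\le\exp\big(\beta N(e^\gamma-1)\big)\le e^{2k}.$$
By Jensen's inequality, $\mathbb E\max_{h\in\mathcal H}T_h\le(\log|\mathcal H|+2k)/\gamma$. The accuracy of $h$ is at most $aT_h/k+o(1)$. Hence, whenever the pairwise error is at most $\eta$,
$$\mathrm{Reg}(\eta,\beta)\ge a\left(1-\varepsilon-\frac{r\log(9/\varepsilon)+3}{\Lambda-\log(1/\varepsilon)}\right).\tag{25}$$

**The case $\kappa\ge4$.** Take $a=1$, $r=\lceil1/\eta\rceil\le2/\eta$, and $\varepsilon=1/\kappa$. Since $\kappa\le\Lambda$, the denominator in (25) is at least $\Lambda/2$. This gives
$$\mathrm{Reg}\ge1-\frac{7+4\log(9\kappa)}{\kappa}.$$

**The linear bound for $\Lambda\ge20$.** Take $\varepsilon=1/4$, $r=\lfloor\Lambda/20\rfloor\ge\Lambda/40$, and $a=\min\{1,\eta r/2\}$. The pairwise error is at most $\eta$, and the fraction in (25) is at most $1/2$. Hence, $\mathrm{Reg}\ge a/4\ge\min\{1,\kappa\}/320$.

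**The linear bound for $\Lambda<20$.** Group the classes in pairs, and replace $F_y$ by a point mass that is shared only by the two classes of a pair. Take $a=\eta/2$, so that the pairwise error is at most $\eta$.

Condition on the number of present classes in each pair, and let $k_1$ be the number of pairs with exactly one. In these pairs, the present class is given by independent fair coins. Under this conditioning, the learner chooses among $e^{o(k)}$ classifiers. By Hoeffding's inequality and a union bound, it labels at most $k_1/2+o(k)$ of these pairs correctly in expectation. The oracle labels all of them correctly, and it is optimal on the other pairs.

Since $\mathbb Ek_1=k(K-k)/(K-1)\ge k/2$, we conclude that $\mathrm{Reg}\ge a/4\ge\kappa/160$. ∎

## E. Proof of Proposition 5.1

Take $P_y=F_y$ from Appendix D, with $\varepsilon=1/\Lambda$, $r=\lceil\Lambda^2\rceil$, and $K$ large. The pairwise error is at most $\Lambda^{-2}$, which corresponds to $\kappa=1/\Lambda$. The first claim follows from the analysis of the oracle and the upper bound in Appendix D.

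The input space has $Nr\le2\beta\Lambda\lceil\Lambda^2\rceil K$ points. For small $\beta$, this is less than $K$, which proves the second claim.

The classifier $h=h_{[K]}$ does not depend on $S$. By (24), its expected accuracy is at most $N/K\le2\beta\Lambda$.

Now write $h=g\circ f$ with $f$ injective, and let $x$ be in the support of $Q_X$. Then $x$ lies on the graph of class $h(x)$, so $P^f/\beta'$ gives the point $(f(x),h(x))$ mass $1/(\beta'Kr)\ge1/(kr)$. The measure $Q^h$ also gives it mass at least $1/(kr)$. On the other hand, each such $x$ contributes exactly $1/(kr)$ to the accuracy of the oracle. Hence, mass $1-L_Q(h_S)\ge\alpha$ can be transported at zero cost.

In any plan of zero cost, a source pair $(x,y)$ is matched only to target inputs $\tilde x$ with $f(x)=f(\tilde x)$ and $y=h(\tilde x)$. Then $h(x)=y$, so the weighted source loss vanishes as well. ∎
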